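\documentclass[a4paper,11pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vp}{\varepsilon}

\title{A strict Lyapunov function for the complex double integrator
with a saturated linear feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\dot x=Ax+B\sigma(u)$ be a single-input system on $\R^4$, where $(A,B)$ is
controllable and $A$ has a Jordan block of size two at each of the eigenvalues
$\pm i\omega$, $\omega>0$. Assume that the saturation $\sigma$ is odd, Lipschitz,
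non decreasing and concave on $\R_+$, with $\sigma'(0)>0$. A theorem of Chitour
states that some linear feedback makes the origin globally asymptotically stable.
We give a short and self-contained proof of this theorem, by writing down a strict
Lyapunov function for the closed loop system. The proof also provides an explicit
range of stabilizing gains.
\end{abstract}

\tableofcontents

\section{Introduction}\label{se:intro}
This paper deals with control systems of the form
\[
\dot x=Ax+B\sigma(u),\qquad x\in\R^n,\ u\in\R,
\]
where $(A,B)$ is a controllable pair and $\sigma$ is a saturation, such as $\tanh$ or
$\xi\mapsto\xi/\max(1,|\xi|)$. One looks for a feedback for which the origin is
globally asymptotically stable (GAS).

When no eigenvalue of $A$ has positive real part, non linear feedbacks with this
property were built by Teel \cite{Teel} for chains of integrators and by Sussmann,
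Sontag and Yang \cite{SSY} in general. Whether a linear feedback suffices depends on
the Jordan structure of $A$ on the imaginary axis. It does for neutrally stable
matrices (see \cite{LCS}) and for the double integrator (see \cite{TB}). It does not
for chains of three or more integrators \cite{Fuller,SY}. Chitour \cite{Chitour}
obtained a positive answer for the \emph{complex double integrator}, in which $n=4$
and $A$ has Jordan blocks of size two at $\pm i\omega\neq0$, for the saturations of
Definition~\ref{def:sat} below.

The proof in \cite{Chitour}, the only one we know of, first rescales the closed loop
system so that the free rotation has a small period $\vp$. Averaging over that
rotation gives a limit system, which has a strict Lyapunov function. This function can
increase along the trajectories of the true system, and most of \cite{Chitour} is spent
estimating its increments over time intervals whose length depends on the state. This
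involves a discretization, several case distinctions and fine properties of the
averaged saturation. Convergence is then reached through ultimate boundedness, an
$L^2$ estimate and Barbalat's lemma.

We prove the same theorem without any estimate over time intervals. We exhibit a
function, given in \eqref{eq:V}, which is a strict Lyapunov function for the true
system when $\vp$ is small. To check this, one differentiates it once and completes a
square.

The rescaling, the feedback and the averaged vector field are those of \cite{Chitour},
and our identity \eqref{eq:dE} is a variant of a decomposition mentioned, but not
pursued, in \cite[Remark~14]{Chitour}. No result of that paper is used. Cancelling an
oscillating term by means of a corrector of order $\vp$ is classical in averaging, see
\cite[Chapter~10]{Khalil}, and Mazenc, Malisoff and de Queiroz \cite{MMQ} used
correctors to construct strict Lyapunov functions for rapidly time-varying systems. In
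the present problem, the corrector creates an error which is quadratic in an unbounded
variable, so that a small factor $\vp$ does not make it harmless. Our observation is
that the corrector can be built from a \emph{monotone} vector field, and the quadratic
error then has the favorable sign.

\section{Notations and statement of the main result}\label{se:not}
The Euclidean norm is denoted by $\|\cdot\|$, the Jacobian matrix of a map $f$ by $df$,
and the rotation of $\R^2$ of angle $\theta$ by $R_\theta$. For $\omega>0$, we set
\[
e_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad
A_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
\Omega=2\pi A_0,\qquad
J_2(\omega)=\begin{pmatrix}\omega A_0&I_2\\0&\omega A_0\end{pmatrix}.
\]
Thus $\Omega$ is skew-symmetric and $e^{t\Omega}=R_{2\pi t}$. In formula
\eqref{eq:feedback} and in the proof of Proposition~\ref{prop:NF}, we identify $\R^2$
with $\C$, so that $e_1=1$ and $A_0$ is the multiplication by $i$.

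We work with the same class of saturations as \cite{Chitour}.

\begin{definition}[Saturation function]\label{def:sat}
A \emph{saturation function} is a map $\sigma:\R\to\R$ such that
\begin{description}
\item[$(s1)$] $\sigma$ is globally Lipschitz and odd;
\item[$(s2)$] $\xi\sigma(\xi)>0$ for $\xi\neq0$, $\sigma$ has a positive limit at
$+\infty$, and $\sigma'(0)$ exists and is positive;
\item[$(s3)$] $\sigma$ is non decreasing, and its derivative (defined almost
everywhere) is non increasing on $\R_+$.
\end{description}
We write $L=\sigma'(0)$ and $\Sigma(\xi)=\int_0^\xi\sigma(\eta)\,d\eta$.
\end{definition}

\begin{remark}\label{rem:sat}
We will use three elementary facts, which are checked in the Appendix.
\begin{description}
\item[$(c1)$] If $r>0$ and $|\xi|\leq r$, then $\xi\sigma(\xi)\geq\xi^2\sigma(r)/r$.
\item[$(c2)$] The right derivative of $\sigma$, denoted by $\sigma'$ from now on, exists
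everywhere and takes its values in $[0,L]$. At every point outside a countable set
$N\subset\R\setminus\{0\}$, $\sigma$ is differentiable and $\sigma'$ is continuous.
\item[$(c3)$] For $r\geq0$, one has $\sigma(r)^2\leq2L\,\Sigma(r)$.
\end{description}
\end{remark}

The first assertion below is \cite[Theorem~4]{Chitour}. The second one makes it
quantitative.

\begin{theorem}\label{th:main}
Let $\omega>0$, let $\sigma$ be a saturation function and let
$b=(b_1,b_2)\in\R^2\times\R^2$ be such that $(J_2(\omega),b)$ is controllable. Then
there exists $K\in\R^4$ such that the system
\[
(CDI)\qquad \dot x=J_2(\omega)x-b\,\sigma(u),\qquad x=(x_1,x_2)\in\R^2\times\R^2,
\]
in closed loop with $u=K^Tx$, is GAS with respect to the origin. More precisely, one
can take
\begin{equation}\label{eq:feedback}
K^Tx=\operatorname{Re}\Big(k\,\frac{x_2}{b_2}+k^2\,\frac{b_2x_1-b_1x_2}{b_2^2}\Big)
\end{equation}
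for any $k$ with $0<k<\dfrac{\omega}{16\pi(1+3L)}$.
\end{theorem}

Formula \eqref{eq:feedback} makes sense because controllability forces $b_2\neq0$:
otherwise the input would have no effect on $x_2$.

\section{Proof of Theorem~\ref{th:main}}\label{se:proof}
We first put the closed loop system in a normal form.

\begin{proposition}\label{prop:NF}
Let $k>0$ and $\vp=2\pi k/\omega$. After a linear change of coordinates and a rescaling
of time, $(CDI)$ with the feedback \eqref{eq:feedback} becomes the system on
$\R^2\times\R^2$
\[
(S_\vp)\qquad
\left\{\begin{aligned}
\dot z&=\vp^{-1}\Omega z+y-g(z),\\
\dot y&=\vp^{-1}\Omega y-g(z),
\end{aligned}\right.
\qquad\text{where }\ g(z)=\sigma(e_1^Tz)\,e_1 .
\]
\end{proposition}

\begin{proof}
In complex notation, $(CDI)$ reads $\dot x_1=i\omega x_1+x_2-b_1\sigma(u)$,
$\dot x_2=i\omega x_2-b_2\sigma(u)$. The invertible change of coordinates
\[
y=k\,\frac{x_2}{b_2},\qquad z=y+k^2\,\frac{b_2x_1-b_1x_2}{b_2^2}
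\]
gives $\dot z=i\omega z+ky-k\sigma(u)$ and $\dot y=i\omega y-k\sigma(u)$, with
$u=\operatorname{Re}z$. It remains to take $kt$ as the new time.
\end{proof}

Theorem~\ref{th:main} is therefore a consequence of the next statement.

\begin{proposition}\label{prop:goal}
If $0<\vp<\dfrac1{8(1+3L)}$, then $(S_\vp)$ is GAS with respect to the origin.
\end{proposition}

\subsection{The averaged field and the corrector}
For $s\in\R$, let $n_s=R_{2\pi s}e_1$ and $g_s(z)=\sigma(n_s^Tz)\,n_s$. Both are
$1$-periodic in $s$, and $g_1=g_2=g$. For $z\in\R^2$, define
\begin{equation}\label{eq:Ffh}
F(z)=\int_1^2\Sigma(n_s^Tz)\,ds,\qquad
f(z)=\int_1^2g_s(z)\,ds,\qquad
h(z)=\int_1^2s\,g_s(z)\,ds .
\end{equation}
The field $f$ is the average of $g$ over all rotations, and $h$ will provide the
corrector. We often omit the argument $z$.

\begin{lemma}\label{le:fh}
The following properties hold on $\R^2$.
\begin{description}
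\item[$(i)$] The maps $F$, $f$ and $h$ are of class $C^1$, with $\nabla F=f$ and
\[
df=\int_1^2\sigma'(n_s^Tz)\,n_sn_s^T\,ds,\qquad
dh=\int_1^2s\,\sigma'(n_s^Tz)\,n_sn_s^T\,ds .
\]
\item[$(ii)$] One has
\[
f^T\Omega z=0,\qquad df\,\Omega z=\Omega f,\qquad dh\,\Omega z=\Omega h+f-g .
\]
\item[$(iii)$] With $m=\sigma(\|z\|)$, one has
\[
\|g\|\leq m,\qquad \frac m2\leq\|f\|\leq m,\qquad \|h\|\leq2m,\qquad
F\geq\frac{\Sigma(\|z\|)}2\geq\frac{m^2}{4L}.
\]
\end{description}
\end{lemma}

\begin{proof}
$(i)$ For fixed $z$, only countably many $s$ satisfy $n_s^Tz\in N$. Indeed,
$s\mapsto n_s^Tz$ is a non constant sinusoid if $z\neq0$, and $0\notin N$. By $(c2)$ and
dominated convergence, one can differentiate \eqref{eq:Ffh} under the integral sign,
and the derivatives are continuous.

$(ii)$ Since $n_s^TR_{2\pi t}z=n_{s-t}^Tz$, one has
$R_{-2\pi t}\,g_s(R_{2\pi t}z)=g_{s-t}(z)$. By periodicity, $F(R_{2\pi t}z)=F(z)$ and
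$R_{-2\pi t}f(R_{2\pi t}z)=f(z)$, whereas
\[
R_{-2\pi t}\,h(R_{2\pi t}z)=\int_{1-t}^{2-t}(s+t)\,g_s(z)\,ds .
\]
Differentiate these three identities at $t=0$. The right-hand side of the last one
yields $f-2g_2+g_1=f-g$.

$(iii)$ The upper bounds follow from $\|g_s(z)\|\leq m$. For the lower bounds, we may
assume $z\neq0$. By $(c1)$,
\[
z^Tf(z)=\int_1^2(n_s^Tz)\,\sigma(n_s^Tz)\,ds
\geq\frac{\sigma(\|z\|)}{\|z\|}\int_1^2(n_s^Tz)^2\,ds=\frac12\|z\|\,\sigma(\|z\|).
\]
Hence $\|f\|\geq m/2$ and
$F(z)=\int_0^1z^Tf(tz)\,dt\geq\frac12\int_0^1\|z\|\,\sigma(t\|z\|)\,dt
=\frac12\Sigma(\|z\|)$. The last inequality of $(iii)$ is $(c3)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:goal}}
Consider the $C^1$ functions on $\R^4$ given by
\begin{equation}\label{eq:V}
E(z,y)=\frac12\|y\|^2+F(z),\qquad
V(z,y)=E(z,y)-\vp\,\big(y+f(z)\big)^Th(z).
\end{equation}
The right-hand side of $(S_\vp)$ is globally Lipschitz. By Lyapunov's theorem
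\cite[Theorem~4.2]{Khalil}, it suffices to prove that $V$ is positive definite and
radially unbounded, and that its derivative $\dot V$ along $(S_\vp)$ is negative outside
the origin. Items $(i)$--$(iii)$ below are those of Lemma~\ref{le:fh}.

\medskip\noindent\emph{Step 1: positivity of $V$.}
By $(iii)$, $E$ is positive definite and radially unbounded, and
\[
|(y+f)^Th|\leq2m\|y\|+2m^2\leq\|y\|^2+3m^2\leq\|y\|^2+12LF .
\]
As $\vp<1/8$ and $12L\vp<1/2$, we get $V\geq E/2$. Moreover $V(0,0)=0$.

\medskip\noindent\emph{Step 2: computation of $\dot V$.}
Set $v=y-g$, so that $\dot z=\vp^{-1}\Omega z+v$. Using $\nabla F=f$ and $(ii)$, we
obtain
\begin{equation}\label{eq:dE}
\dot E=-y^Tg+f^T(y-g)=-\|f\|^2+(y+f)^T(f-g),
\end{equation}
as well as
\[
\frac d{dt}(y+f)=\vp^{-1}\Omega(y+f)-g+df\,v,\qquad
\frac d{dt}h=\vp^{-1}\Omega h+\vp^{-1}(f-g)+dh\,v .
\]
In the derivative of $(y+f)^Th$, the two terms containing $\Omega$ cancel by
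skew-symmetry. Hence
\[
\vp\,\frac d{dt}\big[(y+f)^Th\big]=(y+f)^T(f-g)-\vp\,g^Th+\vp\,Q,
\qquad Q:=h^Tdf\,v+(y+f)^Tdh\,v .
\]
Subtracting this from \eqref{eq:dE} gives
\begin{equation}\label{eq:dV}
\dot V=-\|f\|^2+\vp\,g^Th-\vp\,Q .
\end{equation}

\medskip\noindent\emph{Step 3: sign of $\dot V$.}
By $(i)$, and since $y=v+g$,
\begin{equation}\label{eq:Q}
Q=\int_1^2s\,\sigma'(n_s^Tz)\,\alpha_s(\alpha_s+\beta_s)\,ds,\qquad
\alpha_s=n_s^Tv,\quad \beta_s=n_s^T\Big(g+f+\frac hs\Big).
\end{equation}
By $(iii)$ one has $|\beta_s|\leq4m$, so that
$\alpha_s(\alpha_s+\beta_s)\geq-\beta_s^2/4\geq-4m^2$. Since $0\leq\sigma'\leq L$ and
$\int_1^2s\,ds=3/2$, it follows that $Q\geq-6Lm^2$. Inserting this bound and $(iii)$ in
\eqref{eq:dV}, we find
\[
\dot V\leq-\Big(\frac14-2\vp-6L\vp\Big)m^2
=-\frac{1-8(1+3L)\vp}4\,\sigma(\|z\|)^2,
\]
which is negative if $z\neq0$. If $z=0$ and $y\neq0$, then $f=g=h=0$ and $v=y$, so
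\eqref{eq:dV} and \eqref{eq:Q} give
\[
\dot V=-\vp L\int_1^2s\,(n_s^Ty)^2\,ds<0 .
\]
This proves Proposition~\ref{prop:goal}, and with it Theorem~\ref{th:main}.\qed

\begin{remark}
The identity $dh\,\Omega z=\Omega h+f-g$, which produces the cancellation in Step~2,
remains true if a constant is added to the weight $s$ in the definition of $h$. The
customary choice in averaging is the weight $s-3/2$, which has zero mean. We take a
positive weight instead. Then $dh$ is positive semidefinite, and $-\vp\,y^Tdh\,y$, the
only term of \eqref{eq:dV} which is quadratic in $y$, is non positive. This is why no
bound on $\|y\|$ is needed.
\end{remark}

\section{Appendix}\label{se:app}
We justify Remark~\ref{rem:sat}. On $\R_+$, the function $\sigma$ is Lipschitz with a
non increasing derivative, hence concave. Being odd, it vanishes at $0$ and is convex on
$\R_-$. The even function $\xi\mapsto\sigma(\xi)/\xi$ is therefore non increasing on
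$(0,\infty)$, which gives $(c1)$.

By concavity and convexity, the right derivative $\sigma'$ exists everywhere, is non
decreasing on $(-\infty,0)$ and non increasing on $(0,\infty)$, and tends to $L$ at $0$
from both sides. It is non negative because $\sigma$ is non decreasing. So $\sigma'$
takes its values in $[0,L]$, and its set $N$ of discontinuities is countable and does not
contain $0$. As $\sigma(\xi)=\int_0^\xi\sigma'(\eta)\,d\eta$, the function $\sigma$ is
differentiable outside $N$. This is $(c2)$.

Finally, $\sigma(r)^2=2\int_0^r\sigma(\xi)\sigma'(\xi)\,d\xi\leq2L\,\Sigma(r)$ for
$r\geq0$, which is $(c3)$.

\end{document}
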